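# The Minimax Trade-off between Regret and Queries in Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many labels are needed to attain a given regret in selective sampling with linear label noise and an arbitrary fixed sequence of instances. In dimension $d$ and at margin $\varepsilon$, regret $\rho\varepsilon T$ costs order of

$$\frac d{\varepsilon^2}\,\ln\Bigl(1+\min\Bigl\{\frac1{\varepsilon^2},\frac1{\rho d\varepsilon^2}\Bigr\}\Bigr)\,\ln\Bigl(2+\min\Bigl\{\frac1\rho,\frac1{\rho d\varepsilon^2}\Bigr\}\Bigr)$$

queries. This holds down to the minimax regret of fully supervised learning, which we also determine and which stays bounded as $T$ grows. The trade-off is attained by an efficient algorithm based on Regularized Least Squares (RLS) that does not know $\varepsilon$. We also give an algorithm that needs no horizon, keeps the $\mathcal O(dT^\kappa\ln T)$ query bound of the BBQ algorithm of Cesa-Bianchi, Gentile and Orabona, and replaces both of its estimation terms by optimal ones.

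## 1. Introduction

A selective sampler is an online classifier that must predict on every instance but sees a label only when it asks for one. Its performance is measured by the regret $R_T$ against the Bayes classifier and by the number $N_T$ of queries in $T$ rounds. We want to know which pairs $(R_T,N_T)$ are achievable.

We work in the model of Cesa-Bianchi et al. (2009). The instances $x_t\in\mathbb R^d$ are arbitrary unit vectors fixed in advance, and the binary label of $x_t$ has mean $u^\top x_t$ for an unknown unit vector $u$. Let $T_\varepsilon$ count the rounds with $|u^\top x_t|<\varepsilon$. Their main theorem states that the BBQ algorithm with parameter $\kappa$ satisfies, for every $\varepsilon$,

$$R_T\le\varepsilon T_\varepsilon+\mathcal O\Bigl(\varepsilon^{-2/\kappa}+\frac d{\varepsilon^2}\ln T\Bigr),\qquad N_T=\mathcal O(dT^\kappa\ln T).\tag{1}$$

Our results are expressed through two quantities. The first is

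$$H_\varepsilon=d\ln\Bigl(1+\frac1{d\varepsilon^2}\Bigr)+\frac1{\varepsilon^2}\ln(1+d\varepsilon^2).$$

Theorem 1 improves (1), for each fixed $\kappa$, to

$$R_T\le\varepsilon T_\varepsilon+\mathcal O\Bigl(\varepsilon^{1-2/\kappa}+\frac{H_\varepsilon}\varepsilon\Bigr),\qquad N_T=\mathcal O(dT^\kappa\ln T).$$

The last regret term no longer depends on $T$. Once $d\ge\varepsilon^{-2}$, it grows only logarithmically with $d$. The same algorithm makes at most $T_\varepsilon+\mathcal O(d\varepsilon^{-2}\ln(2/\varepsilon)\ln T)$ queries in expectation. None of these $\mathcal O$ terms can be improved, in the sense of Theorem 3 and Remarks 1 and 2.

The second quantity is

$$\Lambda(\varepsilon,\rho)=\frac d{\varepsilon^2}\ln(1+U)\ln(2+V),\tag{2}$$

where

$$W=\frac1{\rho d\varepsilon^2},\qquad U=\min\{\varepsilon^{-2},W\},\qquad V=\min\{\rho^{-1},W\}.$$

Theorems 2 and 3 show that order of $\Lambda(\varepsilon,\rho)$ queries are necessary and sufficient for regret $\varepsilon T_\varepsilon+\rho\varepsilon T$, whenever $\rho\varepsilon T$ exceeds a constant times $H_\varepsilon/\varepsilon$. The formula contains, among others, the following regimes.

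| Dimension | Optimal number of queries, up to constants |
|---|---|
| $d\le\min\{\rho^{-1},\varepsilon^{-2}\}$ | $d\varepsilon^{-2}\ln(1/\varepsilon)\ln(1/\rho)$ |
| $\max\{\rho^{-1},\varepsilon^{-2}\}\le d\le\rho^{-1}\varepsilon^{-2}$ | $d\varepsilon^{-2}\ln^2\bigl(1+1/(\rho d\varepsilon^2)\bigr)$ |
| $d\ge\rho^{-1}\varepsilon^{-2}$ | $1/(\rho\varepsilon^4)$ |

Two changes to the bias–variance argument behind BBQ make this possible. First, we bound the bias summed over time. This permits heavy regularization, which keeps the variance small in any dimension. Second, we compare estimates with different amounts of regularization and spend further labels only where they disagree. This removes a factor $\ln(1/\rho)$ in high dimension.

### 1.1. Related work and comparison

The closest later work is by Dekel et al. (2012). They obtain regret $\varepsilon T_\varepsilon+\mathcal O(d\ln T/\varepsilon)$ with $T_\varepsilon+\mathcal O(d^2\ln^2T/\varepsilon^2)$ queries. Orabona and Cesa-Bianchi (2011) refine and extend the guarantees of RLS-based samplers. Sekhari et al. (2023) treat general model classes, recover the bounds of Dekel et al. up to logarithms in the linear case, and prove a lower bound in terms of the star number. Chen et al. (2021) study the analogous trade-off for the square loss, up to logarithms.

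On fixed sequences, Theorem 1 improves both the regret and the query bounds of Dekel et al. and Sekhari et al. Their results hold with high probability against adaptive adversaries, a setting we do not address. We know of no earlier characterization of the trade-off up to constants.

Several of our tools are borrowed.

- Levels of increasing accuracy with disjoint samples are due to Auer (2002); see also Chu et al. (2011). Gentile et al. (2022) use a similar filter in pool-based active learning.
- Li et al. (2019) sharpen the logarithmic factors of Auer's scheme for linear bandits. Their lower bound, like ours, uses instances of geometrically growing size.
- Horizon-free counts of large errors, of order $d^2/\varepsilon^2$ up to logarithms, appear for linear bandits in He et al. (2021).
- Querying at random is standard in label efficient prediction (Cesa-Bianchi et al., 2005).
- Comparing estimators with different biases is Lepski's (1990) idea. Saving a logarithm by repeated cheap tests is the idea of sequential thresholding (Malloy & Nowak, 2014).

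## 2. Preliminaries

A *problem* consists of unit vectors $u,x_1,x_2,\ldots\in\mathbb R^d$. The labels $Y_t\in\{-1,+1\}$ are independent, with means $\Delta_t=u^\top x_t$. In round $t$ the learner sees $x_t$, predicts $\hat y_t\in\{-1,+1\}$, and may then query $Y_t$. It may randomize. The regret is

$$R_T=\sum_{t=1}^T\Bigl(\mathbb P(\hat y_t\ne Y_t)-\mathbb P(\operatorname{sgn}\Delta_t\ne Y_t)\Bigr)=\sum_{t=1}^T|\Delta_t|\,\mathbb P(\hat y_t\Delta_t<0),$$

with $\operatorname{sgn}0=+1$. Rounds with $|\Delta_t|<\varepsilon$ contribute at most $\varepsilon T_\varepsilon$.

The letters $C,c$ denote positive absolute constants that may change from line to line. Put $\varepsilon_k=2^{-k}$. For $\varepsilon\in(0,1]$, let $k(\varepsilon)\ge1$ be the index with $\varepsilon/4<\varepsilon_{k(\varepsilon)}\le\varepsilon/2$.

As a function of $n=\varepsilon^{-2}$, the quantity $H_\varepsilon$ tends to $0$ as $n\to0$ and has derivative $\ln(1+d/n)$. It is therefore increasing and concave in $n$. In particular, $H_{\varepsilon/4}\le16H_\varepsilon$ and $H_\varepsilon\ge H_1>1$.

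For a finite set $S$ of rounds and $\lambda\ge1$, let $A_t=\lambda I+\sum_{s\in S,\,s<t}x_sx_s^\top$. Define the RLS estimate, its bias, and its variance bound by

$$\widehat\Delta_t(\lambda)=x_t^\top A_t^{-1}\sum_{s\in S,\,s<t}Y_sx_s,\qquad b_t(\lambda)=\lambda u^\top A_t^{-1}x_t,\qquad r_t(\lambda)=x_t^\top A_t^{-1}x_t.$$

The following facts are standard. For the last one, compare Lattimore and Szepesvári (2020, Exercise 19.3).

**Lemma 1.** *For fixed $S$ and $\lambda\ge1$:*

1. *$r_t\le1/\lambda$ and $|b_t|\le\sqrt{\lambda r_t}$. Moreover, $\lambda r_t(\lambda)$ is nondecreasing in $\lambda$.*
2. *$\mathbb P\bigl(|\widehat\Delta_t+b_t-\Delta_t|\ge z\bigr)\le2\exp(-z^2/(2r_t))$ for all $z>0$.*
3. *$\sum_{t\in S}b_t^2\le2\lambda$.*
4. *For $\tau>0$, the number of $t\in S$ with $r_t>\tau$ is at most $\frac{9d}\tau\ln\bigl(1+\frac1{\lambda\tau}\bigr)$, and is zero if $\lambda\tau\ge1$.*

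**Proof.** Property 1 follows from $A_t\succeq\lambda I$, Cauchy–Schwarz, and the fact that $A_t/\lambda$ is nonincreasing in $\lambda$.

For Property 2, write $\widehat\Delta_t+b_t-\Delta_t=\sum_sq_s(Y_s-\Delta_s)$ with $q_s=x_t^\top A_t^{-1}x_s$. Since $\sum_sq_s^2\le r_t$, Hoeffding's inequality applies.

For $t\in S$, the Sherman–Morrison formula gives

$$\lambda^2u^\top(A_t^{-1}-A_{t+1}^{-1})u=\frac{b_t^2}{1+r_t}\ge\frac{b_t^2}2.$$

Telescoping proves Property 3.

For Property 4, we may assume $h=1/(\lambda\tau)>1$ by Property 1. Then $\tau<1$. Suppose there are $n$ such rounds, and add only their matrices $x_tx_t^\top$ to $\lambda I$, in order. The matrix built before round $t$ is $\preceq A_t$, so each addition multiplies the determinant by at least $1+\tau\ge2^\tau$. The final determinant is at most $(\lambda+n/d)^d$. With $v=n\tau/d$, this yields

$$v\ln2\le\ln(1+vh)\le\ln(1+v)+\ln h.$$

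For $v\ge6$ we have $\ln(1+v)\le(v\ln2)/2$. Hence $v\le\max\{6,3\ln h\}\le9\ln(1+h)$. □

Estimates are turned into predictions by a *scan*. It examines numbers $z_1,z_2,\ldots$ in order and predicts the sign of the first $z_k$ with $|z_k|\ge\varepsilon_k$. A scan may be aborted at some index, in which case it predicts $+1$. We say that scale $k$ *fails* if the scan reaches $k$ and either is aborted there or finds $|z_k-\Delta_t|\ge\varepsilon_k$.

**Lemma 2.** *If $|\Delta_t|\ge\varepsilon$, the scan goes past $k(\varepsilon)$ only if scale $k(\varepsilon)$ fails. Moreover,*

$$|\Delta_t|\,\mathbf 1\{\hat y_t\Delta_t<0\}\le\sum_{k\le k(\varepsilon)}4\varepsilon_k\,\mathbf 1\{\text{scale }k\text{ fails}\}.$$

**Proof.** Consider a scale $k$ that is reached and does not fail. If the scan stops there, it predicts $\operatorname{sgn}\Delta_t$. It does stop there if $|\Delta_t|\ge2\varepsilon_k$. This proves the first claim. It also shows that a wrong sign requires a failure at some $k\le k(|\Delta_t|)\le k(\varepsilon)$, and for such $k$ we have $|\Delta_t|<4\varepsilon_k$. □

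Both of our algorithms consist of an ordered *chain of units* and one *predictor*. Each of these parties stores its own set $S$ of labeled rounds and computes RLS quantities from that set alone. A unit that receives $x_t$ first decides whether to query, without looking at any label value.

- If it does not query, it may use its stored labels to settle the prediction or to forward $x_t$ to a later unit.
- If it queries, the predictor supplies $\hat y_t$. A fair coin then decides whether the unit or the predictor stores $(x_t,Y_t)$. We call such a round *tossed*.

In Section 3 a unit occasionally keeps a label without tossing. That decision also ignores label values.

Each label is read by at most one party, which is chosen before the label is seen. The joint law of predictions and queries is therefore unchanged if every party has its own independent copy of the label sequence. We analyze this version, which has two useful properties.

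- The stream entering a unit depends only on the labels and coins of earlier units. Given this stream and the unit's own coins, its set $S$ is fixed and its labels retain their law.
- Given the labels and coins of all units, the predictor's set is fixed and its labels retain their law.

Property 2 of Lemma 1 is always applied under these conditionings.

In round $t$ the predictor scans

$$z_k=\widehat\Delta_t(\mu_k),\qquad\mu_k=8\varepsilon_k^{-2}\ln(1+d\varepsilon_k^2)\ge1,$$

and aborts at the first $k$ with $2^k>t$.

**Lemma 3.** *For every chain, every $T$ and every $\varepsilon\in(0,1]$, the tossed rounds with $|\Delta_t|\ge\varepsilon$ contribute at most $CH_\varepsilon/\varepsilon$ to $R_T$.*

**Proof.** Fix $k$, and let $S$, $b_t$, $r_t$ refer to the predictor with $\lambda=\mu_k$. By Property 2, the conditional probability that $|z_k-\Delta_t|\ge\varepsilon_k$ is at most

$$f_t=\frac{4b_t^2}{\varepsilon_k^2}+2\exp\Bigl(-\frac{\varepsilon_k^2}{8r_t}\Bigr).$$

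Both $f_t$ and the event that $t$ is tossed are determined before the toss. Hence $\mathbb E\sum_{t\text{ tossed}}f_t=2\,\mathbb E\sum_{t\in S}f_t$.

By Property 3, the bias terms sum over $S$ to at most $8\mu_k/\varepsilon_k^2\le64H_{\varepsilon_k}/\varepsilon_k^2$. For the remaining terms put $a=d\varepsilon_k^2$ and $\zeta=\ln(1+a)$. Property 4 with $\tau=\varepsilon_k^2/(8z)$ gives

$$\sum_{t\in S}e^{-\varepsilon_k^2/(8r_t)}=\int_0^\infty e^{-z}\,\Bigl|\Bigl\{t\in S:r_t>\frac{\varepsilon_k^2}{8z}\Bigr\}\Bigr|\,dz\le\frac{72d}{\varepsilon_k^2}\int_\zeta^\infty e^{-z}z\ln\Bigl(1+\frac z\zeta\Bigr)dz.$$

Substitute $z=\zeta+v$ and use $\ln(2+v/\zeta)\le v+\ln(2+1/\zeta)$. The last integral is then at most $Ce^{-\zeta}(1+\zeta)\ln(2+1/\zeta)$. If $a\le1$, then $\zeta\ge a/2$ and this is at most $C\ln(1+1/a)$. If $a>1$, it is at most $C\zeta/a$. In both cases the sum is at most $CH_{\varepsilon_k}/\varepsilon_k^2$.

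Scale $k$ is aborted in fewer than $2^k$ rounds. Its expected number of failures on tossed rounds is thus at most $CH_{\varepsilon_k}/\varepsilon_k^2$. Lemma 2 bounds the contribution to the regret by

$$C\sum_{k\le k(\varepsilon)}\frac{H_{\varepsilon_k}}{\varepsilon_k}\le\frac{CH_{\varepsilon/4}}\varepsilon\le\frac{CH_\varepsilon}\varepsilon.\qquad\square$$

## 3. A new selective sampling algorithm

Algorithm 1 places a sequence of units, called levels, in front of a final unit that uses a BBQ-type rule. The levels remove instances whose sign is already clear. Let $\ell_t=8(1+\ln t)$, and call level $k\ge1$ *open* in round $t$ if $4^k\ell_t\le t^\kappa$.

> **Algorithm 1.** Parameter: $0<\kappa\le1$.
>
> In round $t$, perform the following steps until a prediction is made.
>
> 1. For each open level $k=1,2,\ldots$, in order:
>    - if $r_t(\ell_t)>\varepsilon_k^2/(8\ell_t)$, query;
>    - otherwise, if $|\widehat\Delta_t(\ell_t)|\ge\varepsilon_k$, predict $\operatorname{sgn}\widehat\Delta_t(\ell_t)$.
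> 2. Final unit: if $r_t(1)>t^{-\kappa}$, query. Otherwise predict $\operatorname{sgn}\widehat\Delta_t(1)$.
>
> Queries are handled as in Section 2, with one exception. If the querying unit has given $g$ labels to the predictor so far and $g\ge2|S|+\ell_t$, it stores the label without tossing.

The exception serves only to make the query bound hold surely.

**Theorem 1.** *For every problem, every $T\ge1$ and every $\varepsilon\in(0,1]$, Algorithm 1 satisfies*

$$R_T\le\varepsilon T_\varepsilon+8\varepsilon\,\lceil1/\kappa\rceil!\,\Bigl(\frac8{\varepsilon^2}\Bigr)^{1/\kappa}+C\,\frac{H_\varepsilon}\varepsilon.$$

*The number of queries satisfies $N_T\le CdT^\kappa\ln(2T)$ surely, and*

$$\mathbb EN_T\le T_\varepsilon+C\,\frac d{\varepsilon^2}\ln\Bigl(\frac2{\kappa\varepsilon}\Bigr)\ln(2T).$$

For $\kappa=1$ the regret is $\varepsilon T_\varepsilon+\mathcal O(H_\varepsilon/\varepsilon)$. Theorem 3 shows that no learner does better, even if it sees every label.

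**Proof.** At most $t$ units are in use in round $t$. We split the rounds with $|\Delta_t|\ge\varepsilon$ into four kinds.

*Rounds settled by a level.* If level $k$ receives $x_t$ and does not query, Property 1 gives $|b_t|\le\varepsilon_k/\sqrt8<\varepsilon_k/2$. By Property 2, its estimate is off by $\varepsilon_k$ or more with conditional probability at most $2e^{-\ell_t}$. Call a round *bad* if this happens at some level. The expected number of bad rounds is at most $\sum_t2te^{-\ell_t}<1$. A level predicts the wrong sign only in bad rounds.

*Tossed rounds.* These cost at most $CH_\varepsilon/\varepsilon$ by Lemma 3.

*Queried rounds without a toss.* For each unit, $(3/2)^{g-2|S|}$ is a supermartingale starting at $1$, because $\frac12(\frac32+\frac49)<1$. By Markov's inequality, the exception applies to this unit in round $t$ with probability at most $(2/3)^{\ell_t}$. The expected number of such rounds is at most $\sum_tt(2/3)^{\ell_t}<1$.

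*Rounds settled by the final unit.* Here $r_t\le t^{-\kappa}$ and $|b_t|\le t^{-\kappa/2}$. The conditional probability of a wrong sign is at most $2\exp(-\Delta_t^2t^\kappa/8)$. This follows from Property 2 when $\Delta_t^2t^\kappa\ge4$, and the bound exceeds $1$ otherwise. Group the rounds according to $2^j\varepsilon\le|\Delta_t|<2^{j+1}\varepsilon$ and compare with an integral, as in the analysis of BBQ. The cost is at most

$$\sum_{j\ge0}2^{j+2}\varepsilon\int_0^\infty e^{-4^j\varepsilon^2s^\kappa/8}\,ds=\sum_{j\ge0}2^{j+2}\varepsilon\,\Gamma\Bigl(1+\frac1\kappa\Bigr)\Bigl(\frac8{4^j\varepsilon^2}\Bigr)^{1/\kappa}\le8\varepsilon\lceil1/\kappa\rceil!\Bigl(\frac8{\varepsilon^2}\Bigr)^{1/\kappa}.$$

Since $H_\varepsilon/\varepsilon>1$, the regret bound follows.

We turn to the queries. By the exception rule, a unit makes at most $3|S|+\ell_T+1$ queries up to time $T$. By Property 1, every round stored by level $k$ has $r_t(\ell_T)>\varepsilon_k^2/(8\ell_T)$. Property 4 then gives $|S|\le72d4^k\ell_T\ln(1+8\cdot4^k)$. Summing over levels,

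$$\text{levels }1,\ldots,k\text{ make at most }Cdk4^k\ell_T\text{ queries up to time }T.\tag{3}$$

The function $\ln(t^\kappa/\ell_t)$ is convex in $\ln t$ and negative at $t=1$, so an open level stays open. Every level used by time $T$ therefore has $4^k\ell_T\le T^\kappa$. The final unit stores at most $9dT^\kappa\ln(1+T^\kappa)$ labels, by Property 4. Hence

$$N_T\le CdT^\kappa\ln(1+T^\kappa)+C\ell_T,\tag{4}$$

which implies the sure bound.

Finally, let $k=k(\varepsilon)$, and let $t_0\le T$ be the last round in which level $k$ is closed. Then

$$t_0^\kappa<4^k\ell_{t_0}\le4^k(16/\kappa)\,t_0^{\kappa/2}.$$

Thus $t_0^\kappa\le16\ell_T/\varepsilon^2$ and $\ln(1+t_0^\kappa)\le C\ln(2/(\kappa\varepsilon))$. By (4), $N_{t_0}$ is at most the second term of the claimed bound, and by (3) so is the number of queries of levels $1,\ldots,k$. Any other query occurs in a round forwarded by level $k$. Such a round is bad or has $|\Delta_t|<\varepsilon$, so there are at most $T_\varepsilon+1$ of them in expectation. □

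## 4. A parametric performance guarantee

We now let the user accept a larger regret in exchange for fewer labels. The horizon $T$ is known in this section. Each level becomes a finite chain $\mathcal E(\varepsilon,\rho)$, constructed in Lemma 5 below. On each instance this chain either queries or returns an estimate of $\Delta_t$. Order of $\rho T$ of its estimates may be *inaccurate*, meaning off by $\varepsilon$ or more.

> **Algorithm 2.** Parameters: $T$ and $0<\eta\le1$. Put $\rho_k=(\eta/\varepsilon_k)^3$.
>
> In round $t$, for $k=1,2,\ldots$, until a prediction is made:
>
> 1. If $t$ is among the first $\lfloor\rho_kT\rfloor$ rounds to reach level $k$, predict $+1$.
> 2. Otherwise give $x_t$ to $\mathcal E(\varepsilon_k,\rho_k)$. If it queries, proceed as in Section 2. If it returns $z_k$ with $|z_k|\ge\varepsilon_k$, predict $\operatorname{sgn}z_k$.

The loop ends at the latest in step 1 of the first level with $\rho_k\ge1$.

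**Theorem 2.** *For every problem, Algorithm 2 satisfies, simultaneously for all $\varepsilon\in[\eta,1]$ and with $\rho=(\eta/\varepsilon)^3$,*

$$R_T\le\varepsilon T_\varepsilon+C\Bigl(\frac{H_\varepsilon}\varepsilon+\rho\varepsilon T\Bigr),\qquad\mathbb EN_T\le\min\bigl\{T_\varepsilon+C\Lambda(\varepsilon,\rho),\;C\Lambda(\eta,1)\bigr\}.$$

*If $\varepsilon$ is given and the algorithm predicts $+1$ on all rounds forwarded by level $k(\varepsilon)$, then the regret bound still holds for this $\varepsilon$, and $\mathbb EN_T\le C\Lambda(\varepsilon,\rho)$ on every problem.*

Both algorithms compute a number of RLS estimates per round that is polylogarithmic in $T$ and $1/\eta$. Our upper bounds use only $\|u\|\le1$. They therefore hold in any reproducing kernel Hilbert space with $d=T$, by projecting $u$ onto the span of the instances.

The chain $\mathcal E$ is built from units called *stages*. A stage has accuracy $\varepsilon\in(0,1]$ and parameters $n,q>0$, $\ell\ge1$, $\nu\in[\varepsilon^2/32,1]$, and an integer $K\ge0$. Set

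$$\tau=\frac{\varepsilon^2}{32\ell},\qquad p=\frac{2^{11}\ell q}{n\varepsilon^4},\qquad\lambda_0=\frac\nu\tau,\qquad\lambda_i=\frac{2^i}\tau\quad(1\le i\le K).$$

All the $\lambda_i$ are at least $1$. On receiving $x_t$, the stage queries if $r_t(\lambda_0)>\tau$, and otherwise queries with probability $\min\{1,p\}$. If it does not query, it computes $\widehat\Delta_t(\lambda_0),\ldots,\widehat\Delta_t(\lambda_K)$. If the smallest interval containing these numbers has length less than $\varepsilon$, the stage returns its midpoint. Otherwise it *defers* the round to the next stage.

**Lemma 4.** *Suppose the stream entering a stage has expected length at most $n$. Then*

$$\begin{aligned}
\mathbb E[\text{inaccurate estimates}]&\le n\Bigl(\frac\nu q\,\mathbf 1\{\nu>\varepsilon^2/32\}+\frac{8e^{-\ell}}q\,\mathbf 1\{K\ge1\}+2e^{-2^K\ell}\Bigr),\\
\mathbb E[\text{deferrals}]&\le n\Bigl(3e^{-\ell}+\frac{2^{K+1}}q\Bigr)\mathbf 1\{K\ge1\},\\
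\mathbb E[\text{queries}]&\le\frac{2^{11}\ell q}{\varepsilon^4}+\frac{576\,d\ell}{\varepsilon^2}\ln\Bigl(1+\frac1\nu\Bigr)\mathbf 1\{\nu<1\}.
\end{aligned}$$

**Proof.** The random queries number at most $pn$ in expectation. Each query with $r_t(\lambda_0)>\tau$ is stored with probability $1/2$, and Property 4 bounds the number stored. This proves the third bound. If $p\ge1$, every round is queried and we are done. Assume $p<1$.

In an unqueried round, call index $i$ *biased* if $|b_t(\lambda_i)|\ge\varepsilon/4$. Call it *off* if $|\widehat\Delta_t(\lambda_i)-\Delta_t|\ge\varepsilon/2$.

Given the stream and the stage's earlier coins, $b_t(\lambda_i)$ is determined and a received round $t$ is stored with probability at least $p/2$. By Property 3, the expected number of rounds in which $i$ is biased is therefore at most

$$\frac2p\cdot\frac{16}{\varepsilon^2}\cdot2\lambda_i=\frac{\lambda_i\tau\,n}q.\tag{5}$$

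This equals $\nu n/q$ for $i=0$ and $2^in/q$ for $i\ge1$. If $\nu=\varepsilon^2/32$, index $0$ is never biased, since $|b_t(\lambda_0)|\le\sqrt\nu<\varepsilon/4$ in unqueried rounds.

Now condition on the stream and on all of the stage's coins. This determines which rounds are queried and which indices are biased. In an unqueried round, $r_t(\lambda_i)\le2^{-i}\tau$ for every $i$. By Property 2, an unbiased index $i$ is off with probability at most $2e^{-2^i\ell}$.

A deferral requires $K\ge1$ and at least one index that is off. Summing (5) over $i$ and using $\sum_{i\ge0}2e^{-2^i\ell}\le3e^{-\ell}$ proves the second bound.

A returned midpoint is within $\varepsilon/2$ of each of the $K+1$ estimates. It is therefore inaccurate only if *all* indices are off. There are three cases.

- If index $0$ is biased, we count the round in full. This gives the first term.
- If no index is biased, index $K$ must be off. This gives the third term.
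- If the first biased index is $i+1\ge1$, the unbiased index $i$ must be off. By (5), these rounds contribute at most $\sum_{i<K}2e^{-2^i\ell}\,2^{i+1}n/q\le8e^{-\ell}n/q$. □

**Lemma 5.** *For $\varepsilon\in(0,1]$ and $\rho\in(0,1)$ there is a chain $\mathcal E(\varepsilon,\rho)$ with the following guarantee. On any fixed stream of at most $T$ rounds, it returns at most $33\rho T$ inaccurate estimates and makes at most $C\Lambda(\varepsilon,\rho)$ queries, both in expectation.*

**Proof.** We first build a dimension-free chain $\mathcal C(n,\pi)$, where $0<\pi<1$, for streams of expected length at most $n$. Put $n_j=4^{-j}n$ and $\pi_j=2^j\pi$. For each $j\ge0$ with $\pi_j<1$, use a stage with length parameter $n_j$ and

$$\ell=4,\qquad\nu=1,\qquad q=32/\pi_j,\qquad K=\lceil\log_2(1/\pi_j)\rceil.$$

Rounds deferred by the last stage receive the estimate $0$.

By Lemma 4 and induction, stage $j$ defers at most $(3e^{-4}+1/8)n_j\le n_{j+1}$ rounds in expectation. It returns at most $\pi_jn_j$ inaccurate estimates, since $2e^{-4/\pi_j}\le\pi_j/2$. It makes at most $2^{18}/(\pi_j\varepsilon^4)$ queries. For the first $j$ with $\pi_j\ge1$, at most $n_j\le\pi_jn_j$ rounds receive the estimate $0$. Summing over $j$, in expectation

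$$\mathcal C(n,\pi)\text{ returns at most }2\pi n\text{ inaccurate estimates and makes at most }\frac{2^{19}}{\pi\varepsilon^4}\text{ queries.}\tag{6}$$

Let $W,U,V$ be as in (2). If $W\le1$, then $U=W$ and $\Lambda\ge(\ln2)^2/(\rho\varepsilon^4)$. In this case we take $\mathcal E=\mathcal C(T,\rho)$.

Now let $W>1$, so that $U,V\ge1$. Begin with a stage having

$$n=T,\qquad q=d\varepsilon^2=\frac1{\rho W},\qquad\ell=1+3\ln V,\qquad\nu=\max\Bigl\{\frac{\varepsilon^2}{32},\frac1W\Bigr\}.$$

Since $1/\nu\le32U$, this stage makes at most $C\Lambda$ queries in expectation. The first term in its bound on inaccurate estimates is at most $\rho T$. We choose $K$ according to two cases.

*Case $\rho W^3\ge1$.* Take $K=0$, so that nothing is deferred. Here $V^3\ge1/\rho$, hence $2e^{-\ell}\le\rho$. At most $2\rho T$ estimates are inaccurate in expectation.

*Case $\rho W^3<1$.* Here $V=W$, so $e^{-\ell}\le1/(eW)$. Take $K=\lceil\log_2L\rceil$ with $L=1+\ln(1/\rho)$. The stage returns at most $(1+8/e+2/e)\rho T\le5\rho T$ inaccurate estimates in expectation. Since $L\rho W^2\le L\rho^{1/3}\le3$, its expected number of deferrals is at most

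$$T\Bigl(\frac3{eW}+4L\rho W\Bigr)\le\frac{14T}W.$$

Send the deferred rounds to $\mathcal C(14T/W,\rho W)$, noting that $\rho W<1$. By (6), this adds at most $28\rho T$ inaccurate estimates and $2^{19}d/\varepsilon^2\le C\Lambda$ queries. □

**Proof of Theorem 2.** We apply Lemma 5 to each level, conditionally on the stream entering it. Let $k=k(\varepsilon)$.

In an unqueried round the prediction comes from a scan, with step 1 acting as an abort. Scale $i$ fails in at most $34\rho_iT$ rounds in expectation. By Lemma 2, unqueried rounds with $|\Delta_t|\ge\varepsilon$ cost at most

$$\sum_{i\le k}136\,\varepsilon_i\rho_iT=136\,\eta^3T\sum_{i\le k}\varepsilon_i^{-2}\le C\rho\varepsilon T.$$

All queried rounds are tossed, so Lemma 3 completes the regret bound. This argument is unaffected if the levels after $k$ are removed.

For the queries, put $F(\alpha)=\Lambda(\alpha,(\eta/\alpha)^3)$. For $0<\alpha\le\beta\le1$ and $s=\beta/\alpha$, we claim that

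$$F(\beta)\le\frac{1+3\log_2s}s\,F(\alpha),\qquad F(\alpha)\le s^2(1+2\log_2s)\,F(\beta).\tag{7}$$

Along this curve $W(\alpha)=\alpha/(d\eta^3)$. The first inequality follows from $U(\beta)\le sU(\alpha)$ and $V(\beta)\le s^3V(\alpha)$. For the second, note that $V(\alpha)\le V(\beta)$. Moreover, either $U(\beta)=W(\beta)\ge U(\alpha)$, or else $U(\beta)=\beta^{-2}\ge1$ and $U(\alpha)\le s^2U(\beta)$. This proves (7).

Only levels with $\varepsilon_i>\eta$ can query. Lemma 5 and the first inequality in (7) therefore give $\mathbb EN_T\le CF(\eta)=C\Lambda(\eta,1)$. Likewise, levels $1,\ldots,k$ make at most $CF(\varepsilon_k)\le CF(\varepsilon)$ queries in expectation. This proves the last claim of the theorem.

It remains to count the queries of later levels. Let $M$ be the number of rounds forwarded by level $k$. Then $M\le T_\varepsilon+Z$, where $Z$ counts the inaccurate estimates of level $k$ and $\mathbb EZ\le33\rho_kT$.

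Condition on the forwarded stream. Because of step 1, level $i>k$ makes no query unless $M>\rho_iT$. By (7) and $\rho_i=8^{i-k}\rho_k$, the conditional expected number of later queries is at most

$$\sum_{i>k}CF(\varepsilon_i)\frac M{\rho_iT}\le CM\frac{F(\varepsilon_k)}{\rho_kT}.$$

It is also at most $M$. Hence it is at most $\theta M$, where $\theta=\min\{1,CF(\varepsilon_k)/(\rho_kT)\}$. Finally,

$$\theta\,\mathbb EM\le T_\varepsilon+33\,\theta\rho_kT\le T_\varepsilon+CF(\varepsilon).\qquad\square$$

## 5. Lower bounds

Call a problem an *$\varepsilon$-problem* if $T_\varepsilon=0$. The following bounds apply to all randomized algorithms, including those that know $d$, $\varepsilon$ and $T$.

**Theorem 3.** *Let $d\ge4$ and $0<\varepsilon^2\le2^{-21}$.*

1. *If $T\ge d\varepsilon^{-2}\ln(d/\varepsilon)$, every algorithm has $R_T\ge cH_\varepsilon/\varepsilon$ on some $\varepsilon$-problem.*
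2. *Let $T\ge1$ and $0<\rho\le2^{-21}$. An algorithm with $R_T\le\rho\varepsilon T$ on all $\varepsilon$-problems has $\mathbb EN_T\ge c\Lambda(\varepsilon,\rho)$ on one of them.*

**Proof.** Both parts use the same random problem, drawn before the first round.

*The construction.* Take positive integers $n\le d-3$, $J$, $g$, $m\le nJ$ and $L$ such that $mL\le T$ and

$$64\,\lceil n/g\rceil\,32^J\varepsilon^2\le1.\tag{8}$$

The *blocks* are the first $m$ pairs $(i,j)\in\{1,\ldots,n\}\times\{1,\ldots,J\}$ in lexicographic order. Partition them into $\lceil m/g\rceil$ groups of size at most $g$. Independently, each group is *blank* with probability $1/2$, and otherwise has one uniformly chosen block *marked*. Let $\sigma_{ij}=1$ for marked blocks and $\sigma_{ij}=0$ for all other pairs.

With orthonormal vectors $e_0,\ldots,e_n,e',e''$, define

$$u=\tfrac12e_0+8\varepsilon\sum_{i,j}\sigma_{ij}4^{J-j}e_i+\gamma e',$$

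$$x_{ij}=-\Bigl(6\varepsilon+8\varepsilon\sum_{h<j}\sigma_{ih}4^{j-h}\Bigr)e_0+\tfrac12\,4^{j-J}e_i+\gamma_{ij}e'',$$

where $\gamma,\gamma_{ij}\ge0$ make the norms equal to one.

Such coefficients exist. Since $\lceil m/g\rceil\le2^J\lceil n/g\rceil$, condition (8) gives $\lceil m/g\rceil16^J\varepsilon^2\le1/64$. At most $\lceil m/g\rceil$ of the coordinates $u_1,\ldots,u_n$ are nonzero, and each is at most $8\varepsilon4^J/3$. Their squares therefore sum to at most $1/9$. Also $\varepsilon4^J\le1/8$, so the $e_0$ coordinate of $x_{ij}$ has absolute value at most $3/16+1/3$.

Present the blocks in order, repeating each $x_{ij}$ for $L$ rounds. Fill any remaining rounds with $e_0$. We have

$$u^\top x_{ij}=-3\varepsilon+4\varepsilon\sum_{h\ge j}\sigma_{ih}4^{j-h}.$$

This lies in $[\varepsilon,7\varepsilon/3]$ if $\sigma_{ij}=1$, and in $[-3\varepsilon,-5\varepsilon/3]$ otherwise. So every realization is an $\varepsilon$-problem. Write $\bar R$ and $\bar N$ for the regret and the expected number of queries, averaged over the realizations.

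*Testing one block.* Fix a block $b=(i,j)$, and condition on the state $\omega$ of the groups not containing it. Let $P_0$ be the law of the learner's history up to the end of block $b$ when the group of $b$ is blank. Let $P_1$ be this law when $b$ is marked.

The instances up to the end of block $b$ are the same under both laws. The label means differ only in the blocks $(i,h)$ with $h\le j$, where they differ by $4\varepsilon4^{h-j}$. For labels with means $\Delta,\Delta'\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most $(\Delta-\Delta')^2/(1-\Delta'^2)\le2(\Delta-\Delta')^2$. Let $N_{ih}\le L$ be the number of queries in block $(i,h)$. The chain rule gives

$$\mathrm{KL}(P_0\|P_1)\le32\varepsilon^2\sum_{h\le j}16^{h-j}\,\mathbb E_{P_0}N_{ih},\qquad\mathrm{KL}(P_1\|P_0)\le35\varepsilon^2L.\tag{9}$$

For a round $t$ of block $b$, let $E=\{\hat y_t=+1\}$. Then

$$\mathbb P(\hat y_t\Delta_t<0\mid\omega)\ge\frac12P_0(E)+\frac1{2g}P_1(E^c).\tag{10}$$

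*Part 1.* Take $n=d-3$, $m=nJ$ and $L=\lfloor\ln(1+g)/(70\varepsilon^2)\rfloor\ge1$. If $P_1(E)<1/2$, the right side of (10) is at least $1/(4g)$. Otherwise, (9) and data processing give

$$\tfrac12\ln(1+g)\ge\mathrm{KL}(P_1\|P_0)\ge\tfrac12\ln\frac1{P_0(E)}-\ln2,$$

so $P_0(E)\ge1/(8g)$. In either case the right side of (10) is at least $1/(16g)$. Therefore

$$\bar R\ge\frac{\varepsilon mL}{16g}\ge c\,\frac{nJ\ln(1+g)}{g\,\varepsilon}.$$

Put $a=n\varepsilon^2$, and recall that $d\le4n$.

- If $a\le2^{-11}$, take $g=1$ and $J=\lfloor\log_{32}(1/(64a))\rfloor\ge1$. Then (8) holds and $\bar R\ge cn\ln(1/a)/\varepsilon$. On the other hand, $H_\varepsilon\le d\ln(1+1/a)+d\le Cn\ln(1/a)$.
- If $a>2^{-11}$, take $J=1$ and $g=\lceil2^{12}a\rceil$. Then (8) holds, $d\varepsilon^2\le g\le n$, and $\bar R\ge c\varepsilon^{-3}\ln(1+g)$. On the other hand, $H_\varepsilon\le\varepsilon^{-2}(1+\ln(1+g))$.

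In both cases $mL\le d\varepsilon^{-2}\ln(d/\varepsilon)\le T$, as the construction requires, and $\bar R\ge cH_\varepsilon/\varepsilon$.

*Part 2.* Take $m=\min\{nJ,T\}$ and $L=\lfloor T/m\rfloor$, so that $mL\ge T/2$. The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) states that

$$P_0(E)+P_1(E^c)\ge\tfrac12e^{-\mathrm{KL}(P_0\|P_1)}.$$

Let $D_b$ be the average of $\mathrm{KL}(P_0\|P_1)$ over $\omega$. Conditioning on a blank group at most doubles an expected number of queries. Hence (9) implies

$$\sum_bD_b\le64\cdot\tfrac{16}{15}\,\varepsilon^2\bar N\le70\varepsilon^2\bar N.$$

By (10) and Jensen's inequality, applied over $\omega$ and then over blocks,

$$\rho\varepsilon T\ge\bar R\ge\frac{\varepsilon L}{4g}\sum_be^{-D_b}\ge\frac{\varepsilon T}{8g}\exp\Bigl(-\frac{70\varepsilon^2\bar N}m\Bigr).$$

Rearranging,

$$\bar N\ge\frac m{70\varepsilon^2}\ln\frac1{8g\rho}.\tag{11}$$

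Let $w=2^{21}$ and $n=\min\{d-3,\lfloor1/(w\rho\varepsilon^2)\rfloor\}\ge1$. Define $W',U',V'$ as in (2), with $n$ in place of $d$. All three are at least $w$. Choose

$$J=\bigl\lfloor\tfrac13\log_{32}U'\bigr\rfloor\ge1,\qquad g=\bigl\lceil1/(\rho V'^{1/3})\bigr\rceil.$$

Condition (8) holds because

$$\lceil n/g\rceil32^J\varepsilon^2\le(n\rho V'^{1/3}+1)\,U'^{1/3}\varepsilon^2\le W'^{-1/3}+\varepsilon^{4/3}\le2^{-6}.$$

Moreover, $8g\rho\le16V'^{-1/3}\le V'^{-1/7}$. If $m=T$, then (11) gives $\bar N>T$, which is impossible. So $m=nJ$, and

$$\bar N\ge c\,\frac n{\varepsilon^2}\ln U'\,\ln V'.$$

If $n=d-3$, this is at least $c\Lambda$, since $U'\ge\max\{U,w\}$ and $V'\ge\max\{V,w\}$. Otherwise $n=\lfloor1/(w\rho\varepsilon^2)\rfloor$ and $W<w$. Then $\Lambda\le\ln(2+w)/(\rho\varepsilon^4)\le Cn/\varepsilon^2$, and again $\bar N\ge c\Lambda$. □

**Corollary 1.** *Let $d\ge4$ and $0<\varepsilon^2\le2^{-21}$. Let $N^*(R)$ be the infimum of the worst-case expected number of queries, over algorithms that guarantee $R_T\le\varepsilon T_\varepsilon+R$ on every problem. There is an absolute constant $C_0$ such that, for all $T$ and $R$ with $C_0H_\varepsilon/\varepsilon\le R\le2^{-21}\varepsilon T$,*

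$$c\,\Lambda\Bigl(\varepsilon,\frac R{\varepsilon T}\Bigr)\le N^*(R)\le C\,\Lambda\Bigl(\varepsilon,\frac R{\varepsilon T}\Bigr).$$

*The same holds if only $\varepsilon$-problems are considered. If $T\ge d\varepsilon^{-2}\ln(d/\varepsilon)$, no algorithm guarantees a value $R<cH_\varepsilon/\varepsilon$.*

**Proof.** The lower bounds are Theorem 3. For the upper bound, let $C_1\ge1$ be the constant in the regret bound of Theorem 2, and set $C_0=2C_1$. Run the version of Algorithm 2 with given $\varepsilon$, choosing $\eta$ so that $(\eta/\varepsilon)^3=R/(C_0\varepsilon T)$. Its regret is at most $\varepsilon T_\varepsilon+R$. The query bound follows from $\Lambda(\varepsilon,\rho/s)\le s(1+\log_2s)\Lambda(\varepsilon,\rho)$ for $s\ge1$. □

**Remark 1.** Cesa-Bianchi et al. (2009) asked whether regret $\varepsilon T_\varepsilon+d\varepsilon^{-2}\ln T$ is possible with $\mathcal O(d\ln T)$ queries. Apply Part 2 of Theorem 3 with $\rho=1/(\varepsilon\sqrt T)$. For all large $T$, even regret $\sqrt T$ on $\varepsilon$-problems requires $cd\varepsilon^{-2}\ln(1/\varepsilon)\ln T$ queries. The hidden constant must therefore be of order at least $\varepsilon^{-2}\ln(1/\varepsilon)$. Theorem 1 with $\kappa=1$ attains this order on $\varepsilon$-problems, with bounded regret.

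**Remark 2.** The term $\varepsilon^{1-2/\kappa}$ in Theorem 1 is also necessary. Suppose an algorithm always has $\mathbb EN_T\le AdT^\kappa\ln(2T)$. Take $\rho=2^{-21}$ and a small $\varepsilon\le1/d$, so that $\Lambda\ge cd\varepsilon^{-2}\ln(1/\varepsilon)$. Let $T=\lfloor\gamma\varepsilon^{-2/\kappa}\rfloor$. For small enough $\gamma=\gamma(A,\kappa)$, the query budget is below the bound in Part 2 of Theorem 3. The regret on some $\varepsilon$-problem then exceeds $2^{-21}\varepsilon T$, which is of order $\varepsilon^{1-2/\kappa}$.

## 6. Conclusions and open questions

For fixed instance sequences with linear label noise, we have determined up to absolute constants the minimax regret over long horizons and the query cost of each larger regret in the range of Corollary 1. Efficient RLS-based algorithms attain both without knowing the margin.

Our analysis needs each unit's stream to be independent of that unit's labels, so it does not cover adaptive adversaries. Algorithm 2 uses the horizon and controls queries only in expectation, and it would be useful to remove both restrictions. We have not optimized the constants or tested the algorithms on data. Finally, it is natural to ask for an equally sharp version of (2) in terms of the spectrum of a kernel.
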